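\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bI}{\bm{I}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bbeta}{\hat{\bm{\beta}}}
\newcommand{\bchi}{\bm{\chi}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\bf Input Gates versus Post Hoc Attribution: Sharp Sample Thresholds
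for Detecting High-order Synergy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trainable input gates are used to find predictors that act only through
interactions, and are reported to do so better than post hoc attribution. We
determine how much data each approach needs. Consider a wide ReLU network with
random hidden layers and a trained output layer, $p$ independent binary
predictors, $n=p^r$ observations, and a variable whose lowest-order effect has
order $k$. The gate gradient ranks this variable above every noise variable when
$r>r_1(k)=2k/3+O(1)$. The population mean squared SHAP value of the same network
does so when $r>r_2(k)=4k/5+O(1)$. Both exponents are explicit and sharp: below
them, a positive fraction of the noise variables outranks the true one, whatever
the ridge penalty. Prediction requires $r\ge k$, and the best earlier guarantee
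for the gate gradient required $r>k-1$. Gate steps combined with truncation
recover the support of every fixed sparse function of leap complexity $k$ when
$r>r_1(k)$. A rescaled Gaussian kernel machine lowers this exponent to $(k-1)/2$.
\end{abstract}

\section{Introduction}

In studies of diet, environmental mixtures and genetics, a predictor may have no
effect of its own and still matter in combination with others. Such a predictor is
invisible to marginal screening \citep{fan2008}, and listing all combinations of
$k$ among $p$ predictors soon becomes impractical. Analysts therefore fit one
flexible model and ask it which inputs are important.

There are two common ways to ask. Embedded methods give each input a weight and
learn it. Examples include feature scaling in support vector machines
\citep{weston2000}, Bayesian kernel machine regression (BKMR; \citealp{bobb2015})
and deep feature selection \citep{li2016}. Post hoc methods such as SHAP
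\citep{lundberg2017} instead inspect the fitted function. \citet{zhang2026}
recently combined $L_1$-penalized input gates with periodic truncation in Neural
Network Machine Regression (NNMR). Their aim is to uncover high-order synergistic
effects, and in their simulation the gates select more accurately than SHAP applied
to the same architecture. Their theory concerns a global minimizer and does not
involve the order of an interaction. It leaves open how many observations a
gradient step needs in order to see a synergy of order $k$, and whether gates are
really better at this than attribution.

The exponent $k-1$ recurs in what is known about the first question. A kernel
machine cannot predict an effect of order $k$ until $n$ is about $p^k$
\citep{ghorbani2021,mei2022}. Guarantees for stochastic gradient training from a
dense initialization use about $p^{k-1}$ observations \citep{abbe2023,kou2024}. The
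closest work is that of \citet{zhu2025}, whose derivative norm estimator is the
gate gradient of a kernel machine. They use it to detect effects of order $k$, and
to learn functions of leap complexity $k$, from $p^{k-1+\delta}$ observations.
Their guarantee for squared input derivatives alone needs $p^{k-1/2+\delta}$
observations. \citet{zhu2026} prove related results on subspace recovery. Smaller
samples are known to suffice for methods that smooth the loss, which need $p^{k/2}$
observations in single-index models \citep{damian2023}, and for very wide sparse
initializations that imitate exhaustive search \citep{edelman2023}.

In this paper, we answer both questions for networks in the kernel regime. First,
we find the exact sample exponent of the gate gradient. It is $2k/3+O(1)$, and it
is smaller than $k-1$ for every $k\ge3$. The gradient of the BKMR marginal
likelihood has the same exponent.

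Second, we find the exact exponent of mean squared SHAP values and of related
attributions. It is $4k/5+O(1)$, and it exceeds the gate exponent for every
$k\ge2$. For a three-way synergy, the gates need $p^{3/2}$ observations, SHAP needs
$p^{13/6}$, and prediction needs $p^3$. Both transitions are abrupt. Above its
threshold a score places the variable ahead of all noise variables, and below it
the variable is missing from any shortlist of length $o(p)$.

Third, we turn the gate threshold into an exact selection procedure for all fixed
sparse functions, valid for ReLU networks of polynomial width. For the Gaussian
kernel, a larger initial gate reduces the exponent further, to $(k-1)/2$.

The improvement over $k-1$ has a simple source. The term that earlier analyses
bound as noise is nearly the same for all variables, so it does not affect their
ranking. What matters is its variation across variables, and fitting the output
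layer removes the largest part of that variation. Our main technical result,
Lemma~\ref{le:chi}, controls what remains. Its proof uses leave-one-out identities,
as does the theory of deterministic equivalents for ridge regression
\citep{cheng2024,misiakiewicz2024}. We combine them with the symmetry of the design
to reach the much finer precision that a ranking requires.

\section{Methodology}

We observe independent copies $(\bX_i,Y_i)$, $i=1,\dots,n$, of a pair
$(\bX,Y)\in\{-1,1\}^p\times\mathbb R$, and write $\by=(Y_1,\dots,Y_n)^\top$. For
$T\subseteq\{1,\dots,p\}$ let $\chi_T(\bx)=\prod_{j\in T}x_j$. Every function on the
cube has a unique Fourier expansion $f=\sum_Tf_T\chi_T$, and $f_T$ is the
interaction effect of the variables in $T$.

\subsection{Neural Network}

A gate vector $\balpha\in\mathbb R^p$ multiplies the input coordinatewise, and the
network is
\[
g(\bx)=\cW^{-1/2}\sum_{u=1}^{\cW}a_u\,\phi_u(\balpha\odot\bx).
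\]
Here $\phi_1,\dots,\phi_{\cW}$ are the last hidden units of a ReLU network of width
$\cW$ and fixed depth. The hidden parameters stay at their random initial values:
biases and first-layer weights are $N(0,1)$, and later weights are $N(0,1/\cW)$.
The gates and the output weights $\bm a$ are trained.

As $\cW\to\infty$, the kernel
$\cW^{-1}\sum_u\phi_u(\balpha\odot\bx)\phi_u(\balpha\odot\bx')$ converges to
\begin{equation}\label{eq:kernel}
K_{\balpha}(\bx,\bx')=F\Big(\sum_j\alpha_j^2x_jx_j',\ \|\balpha\|_2^2\Big).
\end{equation}
The function $F$ is obtained from $F_0(t,v)=t$ by applying, once per hidden layer,
\[
F_{l+1}(t,v)=\{1+F_l(v,v)\}\,\varkappa\Big(\frac{1+F_l(t,v)}{1+F_l(v,v)}\Big),
\qquad
\varkappa(u)=\frac{\sqrt{1-u^2}+(\pi-\arccos u)u}{2\pi},
\]
where $\varkappa$ is the arc-cosine kernel \citep{cho2009}. We work with
\eqref{eq:kernel} and return to finite width in Section~\ref{sec:comp}.

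\subsection{Variable Selection}

Let $\bK_{\balpha}$ be the $n\times n$ kernel matrix. Fitting the output layer with
ridge penalty $\lambda$ leaves the gate objective
\begin{align}
J(\balpha)&=\min_{\bm a}\Big[\frac1\lambda\sum_{i=1}^n\{Y_i-g(\bX_i)\}^2
+\|\bm a\|_2^2\Big]+\lambda_1\|\balpha\|_1\notag\\
&=\by^\top(\bK_{\balpha}+\lambda\bI)^{-1}\by+\lambda_1\|\balpha\|_1 .\label{eq:J}
\end{align}
The last expression also covers interpolation, $\lambda=0$. With
$\bbeta=(1+\lambda)(\bK_{\balpha}+\lambda\bI)^{-1}\by$, the fitted network is
$\hat g=(1+\lambda)^{-1}\sum_i\hat\beta_iK_{\balpha}(\cdot,\bX_i)$.

Training starts from $\alpha_j=p^{-1/2}$ for all $j$, the usual scaling of a first
layer. More generally, once a set $A$ of variables has been selected, we use the
positive gates $\balpha(A)$ given by
\begin{equation}\label{eq:gates}
\alpha_j^2=\frac1{|A|+1}\quad(j\in A),\qquad
\alpha_j^2=\frac1{(|A|+1)(p-|A|)}\quad(j\notin A).
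\end{equation}
Thus $\|\balpha(A)\|_2=1$, and $A=\emptyset$ is the starting point. The \emph{gate
score} of $j\notin A$ is
\begin{equation}\label{eq:I1}
I^{(1)}_j=-\frac{(1+\lambda)^2}{2p\alpha_j}\,
\frac{\partial J}{\partial\alpha_j}\{\balpha(A)\}.
\end{equation}
The normalizing factor is the same for all $j\notin A$. Ranking by $I^{(1)}_j$ is
therefore the same as ranking the gates after one gradient step.

\subsection{Post Hoc Attribution}

For uniform inputs, the SHAP value of variable $j$ at $\bx$ is
$\sum_{T\ni j}\hat g_T\chi_T(\bx)/|T|$. Its mean square over a new input is
$\sum_{T\ni j}\hat g_T^2/|T|^2$. We study the \emph{attribution scores}
\begin{equation}\label{eq:I2}
I^{(2)}_j=(1+\lambda)^2\sum_{T\ni j}\omega_{|T|}\,\hat g_T^2,
\end{equation}
where the weights $\omega_m\in(0,1]$ are fixed. The choice $\omega_m=m^{-2}$ gives
mean squared SHAP, $\omega_m=m^{-1}$ gives the Shapley effects of \citet{owen2014},
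and $\omega_m=1$ gives total Sobol' indices. The scores \eqref{eq:I1} and
\eqref{eq:I2} are computed from the same fitted network.

\section{Theory}\label{sec:theory}

Write $g^*(\bx)=\E(Y\mid\bX=\bx)=\sum_Tg_T\chi_T(\bx)$, and let $S^*$ be the union
of the sets $T$ with $g_T\ne0$. Variables outside $S^*$ are called noise variables.
For $A\subseteq S^*$ put $d(T)=|T\setminus A|$. The \emph{order} of
$j\in S^*\setminus A$ is
\[
k_j(A)=\min\{d(T):\ j\in T,\ g_T\ne0\}.
\]
In particular, $k_j(\emptyset)$ is the size of the smallest interaction involving
$j$. Limits are taken as $p\to\infty$. We write $a\lesssim b$ if $a\le Cb$ for a
constant $C$ free of $n$, $p$ and $\lambda$, and $a\asymp b$ if also
$b\lesssim a$. We use the following conditions.

\begin{itemize}
\item[(C1)] $\bX$ is uniform on $\{-1,1\}^p$, $g^*$ is a fixed function of
$s=|S^*|\ge1$ variables, and $\log n/\log p\to r\in(0,\infty)$.
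\item[(C2)] $Y$ has bounded sub-Gaussian norm.
\item[(C3)] In \eqref{eq:kernel}, $F$ is continuously differentiable on
$\{|t|<v\}$ and $v\mapsto F(v,v)$ is differentiable. Moreover
$h(t):=F(t,1)=\sum_{m\ge0}h_mt^m$ on $[-1,1]$, with every $h_m>0$.
\end{itemize}

Condition (C2) allows the error variance to depend on any of the predictors.
Condition (C3) holds for the Gaussian kernel $F(t,v)=e^{t-v}$. It also holds for
the ReLU kernel at every depth. Indeed, $\varkappa$ has nonnegative Taylor
coefficients, infinitely many of them positive, so all coefficients of
$2\varkappa\{(1+t)/2\}$ are positive. Later layers preserve this property because
$\varkappa'(0)>0$. For the lower bounds only, we also assume:

\begin{itemize}
\item[(C4)] $Y=g^*(\bX)+\sigma\varepsilon$, where $\sigma>0$ is fixed and
$\varepsilon\sim N(0,1)$ is independent of $\bX$.
\end{itemize}

Let $\gamma=1$ refer to gates and $\gamma=2$ to attribution. Put
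$\rho_m=\{1+np^{-m}/(1+\lambda)\}^{-1}$, which measures how much of an effect of
order $m$ remains in the residuals. Define the noise level and the signal of
variable $j$ by
\begin{equation}\label{eq:tau}
\tau=\max_{m\ge1}\tau_m,\quad \tau_m=n\rho_m^2\,p^{-\gamma m+(m-1)/2},
\qquad
\Delta_j=\sum_{T\ni j}g_T^2\,n^2\rho_{d(T)}^2\,p^{-\gamma d(T)}.
\end{equation}

\begin{theorem}\label{th:main}
Assume (C1)--(C3). Fix $\gamma\in\{1,2\}$ and $A\subseteq S^*$, and let
$\lambda\ge0$ be any deterministic sequence. There is a random variable $\bar I$,
the same for all $j$, such that the scores $I_j=I_j^{(\gamma)}$ at the gates
$\balpha(A)$ satisfy the following.
\begin{itemize}
\item[(i)] For every $\epsilon>0$,
$\Pr(\max_{j\notin S^*}|I_j-\bar I|\le p^\epsilon\tau)\to1$.
\item[(ii)] For $j\in S^*\setminus A$ there is a deterministic
$\tilde\Delta_j\asymp\Delta_j$ such that
\[
I_j-\bar I=\tilde\Delta_j\{1+o_P(1)\}+O_P(\tau).
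\]
\item[(iii)] If (C4) holds, then for all $t,\delta>0$ there is $c>0$ such that
\[
\liminf\ \Pr\big(\#\{j\notin S^*: I_j-\bar I>t\tau\}\ge cp\big)\ge1-\delta .
\]
\end{itemize}
\end{theorem}

The ratio $\Delta_j/\tau$ thus decides whether variable $j$ is found. To express
this as a sample size, define
\begin{equation}\label{eq:r}
r_\gamma(k)=\max_{m\ge1}\ \min\Big\{u_m,\ \frac{u_m+2m}{3}\Big\},
\qquad u_m=\gamma(k-m)+\frac{m-1}2,
\end{equation}
where $m$ is an integer. Then $r_1(1)=r_2(1)=0$, and for $k\ge2$,
\begin{equation}\label{eq:closed}
r_1(k)=\begin{cases}(2k-1)/3,&k\equiv2\pmod 3,\\ (4k-3)/6,&\text{otherwise},\end{cases}
\qquad
r_2(k)=\frac{4k-1+\lfloor(4k-1)/5\rfloor}{6}.
\end{equation}

\begin{corollary}\label{co:thr}
Assume (C1)--(C3), and let $j\in S^*\setminus A$ have order $k=k_j(A)$.
\begin{itemize}
\item[(i)] Suppose $r>r_\gamma(k)$. Take $\lambda=n$ if $\gamma=1$ and $r>k$, and
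any bounded $\lambda\ge0$ otherwise. Then
$\Pr(I^{(\gamma)}_j>\max_{l\notin S^*}I^{(\gamma)}_l)\to1$.
\item[(ii)] Suppose $r<r_\gamma(k)$ and (C4) holds. For every deterministic sequence
$\lambda\ge0$ and every $N_p=o(p)$, the probability that $I_j^{(\gamma)}$ is among
the $N_p$ largest scores tends to zero.
\end{itemize}
\end{corollary}

\begin{table}[ht]
\centering
\caption{Sample exponents for a synergy of order $k$. The first two rows are sharp.}
\label{tab}
\medskip
\begin{tabular}{lccccccc}
\toprule
Order $k$&2&3&4&5&6&7&8\\
\midrule
Gate gradient, $r_1(k)$&1&3/2&13/6&3&7/2&25/6&5\\
Mean squared SHAP, $r_2(k)$&4/3&13/6&3&11/3&9/2&16/3&37/6\\
Guarantee of \citet{zhu2025}&1&2&3&4&5&6&7\\
Prediction by $\hat g$&2&3&4&5&6&7&8\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} lists the exponents. Take $g^*=x_1\cdots x_k$ with Gaussian errors,
$A=\emptyset$, bounded $\lambda$ and $r_1(k)<r<r_2(k)$. With probability tending to
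one, the $k$ largest gates after one step are exactly the true variables, while the
top $p/\log p$ attribution scores contain none of them. The fitted coefficient of
$x_1\cdots x_k$ is $O_P(np^{-k})=o_P(1)$, so the network has not learned to predict
the effect that its gates reveal.

The theorem also shows the role of the ridge penalty. If the output layer is barely
fitted, say $\lambda=n$, then $\Delta_j/\tau\asymp np^{1-k}$ for the gates, and the
exponent reverts to $k-1$. On the other hand, a close fit can hide low-order
effects. For $r=4$ and bounded $\lambda$, a variable with only a main effect has
gate signal $\Delta_j\asymp p$, below $\tau=p^{3/2+o(1)}$. This explains the two
choices of $\lambda$ in Corollary~\ref{co:thr}(i).

BKMR is based on the working model
$\by\sim N\{0,\varsigma^2(\bI+\bK_{\balpha}/\lambda)\}$. Up to an increasing affine
map, its $L_1$-penalized negative log likelihood is
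$J_{B}=J+(\varsigma^2/\lambda)\log\det(\bK_{\balpha}+\lambda\bI)$.

\begin{corollary}\label{co:bkmr}
For fixed $\lambda,\varsigma>0$, Theorem~\ref{th:main} with $\gamma=1$ remains true
when $J$ is replaced by $J_B$ in \eqref{eq:I1}. In particular, in the range
$r\le k$ the likelihood gradient has the sharp threshold $r_1(k)$.
\end{corollary}

\section{Computation}\label{sec:comp}

Selecting some variables can lower the order of the others. Following
\citet{abbe2023}, the \emph{leap complexity} $k^*$ of $g^*$ is the least $k$ for
which the sets with $g_T\ne0$ can be listed so that each contains at most $k$
variables absent from the earlier ones. Algorithm~\ref{alg} alternates fitting and
reweighting, as \citet{zhu2025} do, and truncates the gates, as \citet{zhang2026}
do. The new ingredient is the truncation level, which is measured from the median
score on the scale $\tau$. All rounds use the same sample.

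\begin{algorithm}[ht]
\caption{Gate steps with centered truncation}\label{alg}
\DontPrintSemicolon
\KwIn{data $(\bX_i,Y_i)_{i=1}^n$ and a margin $\epsilon>0$}
$A\gets\emptyset$\;
\Repeat{no variable was marked in this round}{
\For{$\lambda\in\{1,n\}$}{
Fit the output layer at $\balpha(A)$ and compute $I_j^{(1)}$ for $j\notin A$\;
Mark $j$ if $I^{(1)}_j>\operatorname{median}_{l\notin A}I^{(1)}_l+p^\epsilon\tau$,
with $\tau$ from \eqref{eq:tau} and $\gamma=1$\;}
Add the marked variables to $A$\;}
Set $\alpha_j=|A|^{-1/2}$ on $A$ and $\alpha_j=0$ elsewhere, and refit with
$\lambda=1$\;
\KwOut{$\hat S=A$ and the refitted network $\tilde g$}
\end{algorithm}

\begin{theorem}\label{th:alg}
Assume (C1)--(C3), $r>r_1(k^*)$ and $0<\epsilon<\min\{1,r-r_1(k^*)\}$. With
probability tending to one, Algorithm~\ref{alg} stops within $s+1$ rounds and
$\hat S=S^*$. Moreover $\|\tilde g-g^*\|_{L^2}^2=O_P(1/n)$.
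\end{theorem}

Infinite width is not needed. We have not tried to optimize the following bound.

\begin{corollary}\label{co:width}
Theorem~\ref{th:main}, Corollary~\ref{co:thr} and Theorem~\ref{th:alg} hold for the
ReLU network with one hidden layer of any width $\cW\ge n^8p^5$.
\end{corollary}

The exponent $r_1(k)$ belongs to the standard scaling $\|\balpha\|_2=1$. With the
Gaussian kernel
$K_{\balpha}(\bx,\bx')=\exp\{-\frac12\sum_j\alpha_j^2(x_j-x_j')^2\}$, larger gates
do better. Put $\theta_j=\tanh\alpha_j^2$, and replace \eqref{eq:gates} by
$\theta_j=1/2$ on $A$ and $\theta_j=p^{-1/2}$ elsewhere. For $\lambda=1$ let
\[
U_j=\sum_{i\ne i'}\hat\beta_i\hat\beta_{i'}V_j(\bX_i\odot\bX_{i'}),\qquad
V_j(\bz)=z_j\prod_{l\ne j}(1+\theta_lz_l).
\]

\begin{theorem}\label{th:gauss}
At these gates, $-\partial J/\partial\alpha_j$ is the same increasing affine
function of $U_j$ for all $j\notin A$. Assume (C1), (C2) and
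$0<\epsilon<r-(k^*-1)/2$. Run Algorithm~\ref{alg} with these gates and $\lambda=1$
only, using $U_j$ in place of $I_j^{(1)}$ and $n$ in place of $\tau$. Then
$\Pr(\hat S=S^*)\to1$.
\end{theorem}

The statistic $U_j$ is a coordinatewise relative of the kernel U-statistics that
\citet{damian2025} use for multi-index models. The off-diagonal kernel entries are
now exponentially small, so Theorem~\ref{th:gauss} concerns the exact kernel
machine and makes no claim about finite networks.

\section{Discussion}

For networks in the kernel regime, the advantage of gates over population mean
squared attribution is a power of the dimension, with an exponent that grows
linearly in the order of the synergy. The gate gradient weights a squared residual
interaction of order $m$ by about $p^{-m}$, whereas attribution weights it by about
$p^{-2m}$. Attribution therefore gives more relative weight to low-order noise.

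These thresholds describe particular scores and are not information-theoretic
limits, since exhaustive search needs only $O(\log p)$ observations. Our results
assume independent balanced binary predictors, a fixed number of true variables and
untrained hidden layers; \citet{zhu2025} allow the number of true variables to
grow. The lower bound for gates concerns the gradient at \eqref{eq:gates}, and not
every point of a long training run. The lower bound for attribution concerns
\eqref{eq:I2}. It does not cover mean absolute SHAP values, averages over the
training inputs, or loss-based scores that use the responses again. The thresholds
of those scores, and the effect of correlated predictors, remain open.

\section*{Appendix}

\subsection*{Proofs of Theorems}

Fix $A\subseteq S^*$ and an integer $M>\max(8r+4,s)$, and put $m_0=\lceil r\rceil$.
Throughout, $p$ is large. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for
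the operator norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Moment
bounds hold for each fixed $q\ge2$, with constants that may depend on $q$.

The \emph{type} of a set $T$ is the pair $(T\cap A,d(T))$, and $d(T)$ is its
\emph{degree}. A \emph{block} is a deterministic collection of sets of one type, of
degree at most $M$. Let $\cP$ be the span of the $\chi_T$ with $d(T)\le M$. We
identify $f\in\cP$ with its coefficient vector. Then $|f|$ is its $L^2$ norm, and
$f(\bx)=\psi(\bx)^\top f$ with $\psi(\bx)=(\chi_T(\bx))_{d(T)\le M}$. Let $\Psi$ be
the matrix with rows $\psi(\bX_i)^\top$ and columns $\bchi_T$, and let $\Psi_\cT$
consist of the columns in a block $\cT$.

Write $\bK=\bK_{\balpha(A)}$ and
$K_{\balpha(A)}(\bx,\bx')=\sum_T\kappa_T\chi_T(\bx)\chi_T(\bx')$. Define
\begin{gather*}
\mu=\lambda+\sum_{d(T)>M}\kappa_T,\qquad \ell_T=\kappa_T/\mu,\qquad
L=\operatorname{diag}(\ell_T)_{d(T)\le M},\\
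R=(\bI+\Psi L\Psi^\top)^{-1},\qquad b_T=\bchi_T^\top R\by .
\end{gather*}
Thus $R\by$ is the residual vector of a polynomial ridge regression.
Lemma~\ref{le:red} expresses both scores through the $b_T$, and Lemma~\ref{le:chi}
describes their sums of squares. All lemmas are stated and proved in the next
subsection.

\pf{Theorem~\ref{th:main}}
There is $c>0$ such that
\begin{equation}\label{eq:small}
n\rho_m^2p^{-\gamma m}p^{m-1}\sqrt{\frac{\log p}{n}}\le p^{-c}\tau\quad(1\le m\le M),
\qquad \tau_m\le p^{-c}\tau\quad(m>m_0).
\end{equation}
Indeed, the first expression equals $\tau_m(p^{m-1}\log p/n)^{1/2}$, which settles
$m\le m_0$ because $m_0-1<r$. For $m>m_0$, compare each expression with its value at
$m_0$, using $\gamma\ge1$, $\rho_m\le1$ and $\rho_{m_0}=p^{-o(1)}$.

For $j\notin A$ and a type $\iota$ of degree $m\in\{1,\dots,M\}$, exactly
$N_\iota=\binom{p-|A|-1}{m-1}\asymp p^{m-1}$ sets of type $\iota$ contain $j$. Let
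$Z_{j,\iota}$ be the sum of $b_T^2$ over these sets. With $I_0$ and $w_\iota$ from
Lemma~\ref{le:red} and $v_\iota$ from Lemma~\ref{le:chi}, put
$\bar I=I_0+\sum_\iota w_\iota N_\iota v_\iota$. Then, uniformly in $j\notin A$,
\begin{equation}\label{eq:dec}
I_j-\bar I=\sum_\iota w_\iota(Z_{j,\iota}-N_\iota v_\iota)+o_P(\tau).
\end{equation}
The number of types is bounded.

(i) If $j\notin S^*$, then $g_T=0$ for all $T\ni j$. By Lemma~\ref{le:chi}(ii) and
\eqref{eq:small}, each summand in \eqref{eq:dec} has $L^q$ norm $O(\tau)$, and
$O(p^{-c}\tau)$ if its degree exceeds $m_0$. Markov's inequality with $q>1/\epsilon$
and a union bound give (i).

(ii) For $j\in S^*\setminus A$, remove from the blocks the at most $2^s$ sets with
$g_T\ne0$. This changes each $w_\iota N_\iota v_\iota$ by
$O(p^{-\gamma m}n\rho_m^2)=O(\tau)$, and the remaining centered sums are $O_P(\tau)$
as before. By Lemma~\ref{le:chi}(i), each removed set has
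$b_T=\nu_Tg_T\{1+O_P(n^{-1/2})\}$. Hence (ii) holds with
$\tilde\Delta_j=\sum_{T\ni j,\,g_T\ne0}w_T\nu_T^2g_T^2\asymp\Delta_j$.

(iii) Let $\mathcal X=(\bX_1,\dots,\bX_n)$. For $j\notin S^*$, let $\tau\xi_j$ be the
part of the sum in \eqref{eq:dec} that comes from degrees at most $m_0$. The bounds
in (i) give $\|\xi_j\|_q\lesssim1$ and
$\max_{j\notin S^*}|(I_j-\bar I)/\tau-\xi_j|=o_P(1)$. Up to an additive constant,
\[
\xi_j=\by^\top Q_j\by/\tau,\qquad
Q_j=\sum_{T\ni j,\ d(T)\le m_0}w_TR\bchi_T\bchi_T^\top R\succeq0 .
\]
Choose a smooth function $\varphi$ with
$1\{u\ge t+2\}\le\varphi(u)\le1\{u\ge t+1\}$, and set
$G=(p-s)^{-1}\sum_{j\notin S^*}\varphi(\xi_j)$. It suffices to show that
$\E(G\mid\mathcal X)$ is bounded below with probability at least $1-\delta$, and that
$\E\Var(G\mid\mathcal X)\to0$.

Choose $m\le m_0$ with $\tau_m=\tau$. Let $\cT$ be the block of the $N\asymp p^{m-1}$
sets of type $(\emptyset,m)$ that contain $j$, and let $w$ be their weight. Since
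$\tr\Psi_\cT^\top\Psi_\cT=nN$, two applications of the Cauchy--Schwarz inequality
give
\[
\tr\Psi_\cT^\top R^2\Psi_\cT\ge\frac{(\tr\Psi_\cT^\top R\Psi_\cT)^2}{nN}
\ge\frac{(nN)^3}{(\tr\Psi_\cT^\top R^{-1}\Psi_\cT)^2}.
\]
By \eqref{eq:Rinv} below, the last trace is $O_P(nN/\rho_m)$. The matrix $Q_j$
dominates $wR\Psi_\cT\Psi_\cT^\top R$, whose rank is at most $N$. Therefore
$\|Q_j\|_F\ge wN^{-1/2}\tr\Psi_\cT^\top R^2\Psi_\cT$. As
$\tau\asymp wn\rho_m^2\sqrt N$, we get $\tau/\|Q_j\|_F=O_P(1)$. Also
$\Var(\xi_j\mid\mathcal X)\ge2\sigma^4\|Q_j\|_F^2/\tau^2$. Consequently there is
$C_\delta$ such that each $j\notin S^*$ satisfies
\[
\E(\xi_j\mid\mathcal X)\ge-C_\delta,\qquad \Var(\xi_j\mid\mathcal X)\ge1/C_\delta
\]
with probability at least $1-\delta/2$. By Markov's inequality, with probability at
least $1-\delta$ these bounds hold for at least half of the noise variables. For
each such variable, Lemma~\ref{le:tail} gives
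$\Pr(\xi_j\ge t+2\mid\mathcal X)\ge c'$, where $c'>0$ depends only on $t$ and
$C_\delta$. On this event $\E(G\mid\mathcal X)\ge c'/2$.

For the variance, the gradient of $G$ in $(\varepsilon_1,\dots,\varepsilon_n)$ is
\[
\frac{2\sigma}{(p-s)\tau}\sum_\iota w_\iota R\Psi f_\iota,\qquad
f_\iota=\sum_{T\text{ of type }\iota}\Big\{\sum_{j\in T\setminus S^*}\varphi'(\xi_j)\Big\}b_T\chi_T ,
\]
where $\iota$ ranges over types of degree $1\le m\le m_0$. The inner sum is bounded,
and it vanishes when $g_T\ne0$. So Lemma~\ref{le:chi}(i) gives
$\|\,|f_\iota|^2\|_q\lesssim p^mn\rho_m^2$. Apply Lemma~\ref{le:res} to the block of
all sets of type $\iota$. By H\"older's inequality,
\[
\E|w_\iota R\Psi f_\iota|^2
\lesssim p^{-2\gamma m}n^2\rho_m^4\,p^m\Big(1+\frac{p^m\log p}{n}\Big)
=p\,\tau_m^2\Big(1+\frac{p^m\log p}{n}\Big).
\]
The Gaussian Poincar\'e inequality now yields
$\E\Var(G\mid\mathcal X)\lesssim p^{-1}+p^{m_0-1}\log p/n\to0$.
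\eop

\pf{Corollary~\ref{co:thr}}
For bounded $\lambda$ we have $\rho_m=p^{-(r-m)_++o(1)}$, so
\begin{equation}\label{eq:snr}
\frac{n^2p^{-\gamma k}}{\tau}=p^{\,\Omega+o(1)},\qquad
\Omega=\min_{m\ge1}\ \max\{r-u_m,\ 3r-2m-u_m\}.
\end{equation}
By \eqref{eq:r}, $\Omega\ge r-r_\gamma(k)$ if $r>r_\gamma(k)$, and $\Omega<0$ if
$r<r_\gamma(k)$.

(i) If $r\le k$, then $\rho_k=p^{-o(1)}$ and
$\Delta_j/\tau\ge p^{r-r_\gamma(k)-o(1)}$. If $r>k$, $\gamma=1$ and $\lambda=n$, then
$\rho_m\asymp1$, $\tau\asymp n/p$ and $\Delta_j/\tau\gtrsim np^{1-k}\ge p$. If $r>k$
and $\gamma=2$, then $\Delta_j\gtrsim1$ and
$\tau\lesssim n^{-1}p^{(m_0-1)/2}\le n^{-1/2}$. In each case $\Delta_j/\tau$ exceeds
a positive power of $p$, and parts (i) and (ii) of Theorem~\ref{th:main} apply.

(ii) For every $\lambda$ we have $\Delta_j\lesssim n^2p^{-\gamma k}$, and $\tau$ is
increasing in $\lambda$. So \eqref{eq:snr} at $\lambda=0$ gives $\Delta_j=o(\tau)$,
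and hence $I_j-\bar I=O_P(\tau)$. Given $\delta>0$, choose $t$ with
$\limsup\Pr(I_j-\bar I>t\tau)\le\delta$. By Theorem~\ref{th:main}(iii), at least
$cp$ noise variables outrank $j$ with probability at least $1-2\delta-o(1)$. Since
$\delta$ is arbitrary, (ii) follows.

Finally we check \eqref{eq:closed}. The two affine functions of $m$ in \eqref{eq:r}
cross at $m^*=(2\gamma k-1)/(2\gamma+1)$, where both equal $m^*$. For $\gamma=1$
their slopes are $-1/2$ and $1/2$, so the best $m$ is the positive integer nearest
to $m^*$. For $\gamma=2$ the slopes are $-3/2$ and $1/6$. Since $5m^*$ is then an
integer, the best $m$ is $\lfloor m^*\rfloor$ when $k\ge2$.
\eop

\pf{Corollary~\ref{co:bkmr}}
The derivative of the log determinant is
$\tr\{(\bK+\lambda\bI)^{-1}\partial\bK/\partial\alpha_j\}$. Repeat the proof of
Lemma~\ref{le:red} with $(\bK+\lambda\bI)^{-1}$ in place of $\bbeta\bbeta^\top$. It
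shows that the score changes by a term common to all $j$, a uniform $o_P(\tau)$
term, and a bounded deterministic multiple of
\[
G_j=\sum_{T\ni j,\,d(T)\le M}w_T\bchi_T^\top R\bchi_T .
\]
By symmetry $\E G_j$ is the same for all $j\notin A$. In the notation of
Lemmas~\ref{le:res} and~\ref{le:chi}, $\Psi^\top R\Psi=L^{-1}-L^{-1}HL^{-1}$. So by
\eqref{eq:loo} the last observation changes $\bchi_T^\top R\bchi_T$ by
$(\cE'\chi_T)(\bX_n)^2/\zeta$, whose $L^q$ norm is $O(\rho_{d(T)}^2)$. By
\eqref{eq:ES} and \eqref{eq:small},
\[
\|G_j-\E G_j\|_q\lesssim\sqrt n\sum_{m=1}^Mp^{-m}p^{m-1}\rho_m^2\lesssim p^{-c}\tau .
\]
Hence $\max_j|G_j-\E G_j|=o_P(\tau)$, and the common terms can be absorbed into
$\bar I$.
\eop

\pf{Theorem~\ref{th:alg}}
There are at most $2^{s+1}$ pairs $(A,\lambda)$ with $A\subseteq S^*$ and
$\lambda\in\{1,n\}$, so Theorem~\ref{th:main} applies to all of them at once. With
probability tending to one, all noise scores lie within $p^{\epsilon/2}\tau$ of
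$\bar I$. The median then does too, and no noise variable is marked.

If $A\ne S^*$, take the first set not contained in $A$ in a list that defines $k^*$.
It contains a variable $j\notin A$ with $k_j(A)\le k^*$. Since $r_1$ is
nondecreasing, the proof of Corollary~\ref{co:thr} gives
$\Delta_j/\tau\ge p^{\min\{1,r-r_1(k^*)\}-o(1)}$ for one of the two values of
$\lambda$. So $j$ is marked with probability tending to one. Thus $A$ grows strictly
inside $S^*$ until it equals $S^*$, and the algorithm then stops.

The refit on $S^*$ is a ridge regression with fixed penalty on $2^s$ orthonormal
functions whose span contains $g^*$. All $2^s$ kernel eigenvalues are positive
constants by (C3), so the squared error is $O_P(1/n)$.
\eop

\pf{Corollary~\ref{co:width}}
For fixed inputs, the finite-width kernel and its $\alpha_j$-derivatives are
averages of $\cW$ independent variables of bounded variance. Their means are the
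infinite-width values. For the derivatives this follows by dominated convergence,
because ReLU is Lipschitz and the preactivations have densities. Hence the kernel
matrix changes by $O_P(n\cW^{-1/2})$ in Frobenius norm, and its $p$ derivatives
change by $O_P(np^{1/2}\cW^{-1/2})$, uniformly in $j$.

By Lemma~\ref{le:red}, $(1+\lambda)\|(\bK+\lambda\bI)^{-1}\|=O_P(1)$. So
$|\bbeta|=O_P(\sqrt n)$, and $\bbeta$ changes by $O_P(n^{3/2}\cW^{-1/2})$. Apart
from the $L_1$ term,
$I_j^{(1)}=\bbeta^\top(\partial\bK/\partial\alpha_j)\bbeta/(2p\alpha_j)$, where
$\|\partial\bK/\partial\alpha_j\|\lesssim n$ and $p\alpha_j\asymp\sqrt p$. Similarly,
$(1+\lambda)\hat g$ has $L^2$ norm $O_P(n)$ and changes by $O_P(n^2\cW^{-1/2})$ in
$L^2$. Both scores therefore change by $O_P(n^3\cW^{-1/2})$, uniformly in $j$. This
is $o_P(\tau)$ because $\tau\ge\tau_1\ge1/(4np^2)$. In the final refit, the kernel on
$\{-1,1\}^s$ converges to a positive definite limit, so the error bound is
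unchanged.
\eop

\pf{Theorem~\ref{th:gauss}}
With $\bz=\bx\odot\bx'$ and $C_\theta=\prod_l(1+\theta_l)$, the kernel is
$K=C_\theta^{-1}\prod_l(1+\theta_lz_l)$. Hence
\[
\frac{\partial K}{\partial\alpha_j}=2\alpha_j(z_j-1)K
=2\alpha_j\big\{(\theta_j-1)K+(1-\theta_j^2)C_\theta^{-1}V_j(\bz)\big\}.
\]
The derivative vanishes on the diagonal, and $\alpha_j$ and $\theta_j$ are the same
for all $j\notin A$. This proves the first claim.

For uniform $\bz$ we have
$\E(1+\theta_lz_l)^q\le\cosh(q\theta_l)\le e^{q^2\theta_l^2/2}$, and
$\sum_l\theta_l^2\le1+s/4$. So $V_j(\bz)$ and $C_\theta K$ have bounded moments of
every order. Since $C_\theta\ge e^{\sqrt p/2}$,
\[
|\bbeta-\by|\le\|\bK_{\balpha}-\bI\|\,|\by|=O_P(n^{3/2}e^{-\sqrt p/2}).
\]
Replacing $\bbeta$ by $\by$ therefore changes the $U_j$ by $o_P(1)$, uniformly in
$j$.

After this replacement $U_j$ is a U-statistic. Its degenerate Hoeffding component
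has $L^q$ norm $O(n)$, by two applications of \eqref{eq:burk}. Write
$V_j=\sum_{T\ni j}\theta_{T,j}\chi_T$, where
$\theta_{T,j}=\prod_{l\in T\setminus\{j\}}\theta_l$. The conditional mean of a
summand given one observation $(\bX,Y)$ is
$Y\sum_{T\ni j}\theta_{T,j}g_T\chi_T(\bX)$. For $j\notin S^*$ this vanishes, so
$\max_{j\notin S^*}|U_j|\le p^{\epsilon/2}n$ with probability tending to one. For $j$
of order $k$,
\[
\E U_j=n(n-1)\sum_{T\ni j}\theta_{T,j}g_T^2\asymp n^2p^{-(k-1)/2},
\]
and the linear component is $O_P(n^{3/2}p^{-(k-1)/2})$. So
$U_j/(p^\epsilon n)\to\infty$ in probability when $k\le k^*$. We conclude as in the
proof of Theorem~\ref{th:alg}.
\eop

\subsection*{Lemmas}

We use three standard inequalities. Bonami's inequality states that
$\|f(\bX)\|_q\le(q-1)^{D/2}\|f(\bX)\|_2$ for a polynomial $f$ of degree $D$ on the
cube \citep[Theorem~9.21]{odonnell2014}. Thus $\|f(\bX)\|_q\lesssim|f|$ on $\cP$.

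The matrix Chernoff bound concerns a sum of independent positive semidefinite
$N\times N$ matrices of norm at most $B$. If the sum has mean $n\bI$, then its norm
exceeds $t\ge n$ with probability at most $N(en/t)^{t/B}$
\citep[Theorem~1.1]{tropp2012}.

For martingale differences $D_i$, Burkholder's inequality followed by Minkowski's
gives
\begin{equation}\label{eq:burk}
\Big\|\sum_iD_i\Big\|_q\lesssim\Big(\sum_i\|D_i\|_q^2\Big)^{1/2}.
\end{equation}
Let $G$ be a symmetric function of the $n$ observations and $G'$ any function of the
first $n-1$. Each Doob martingale difference of $G$ has $L^q$ norm at most
$2\|G-G'\|_q$, so
\begin{equation}\label{eq:ES}
\|G-\E G\|_q\lesssim\sqrt n\,\|G-G'\|_q .
\end{equation}

The first lemma uses the familiar fact that the high-degree part of a kernel acts as
an extra ridge penalty \citep{ghorbani2021}.

\begin{lemma}\label{le:red}
We have $\mu\asymp1+\lambda$, $\tr L\lesssim1$, and
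$(1+n\ell_T)^{-1}\asymp\rho_{d(T)}$ for $d(T)\le M$. With probability tending to
one, $\bK+\lambda\bI\succeq\mu\bI/2$. There are a random variable $I_0$ and
deterministic weights $w_T\asymp p^{-\gamma d(T)}$, depending only on the type of
$T$, such that
\[
\max_{j\notin A}\Big|I_j^{(\gamma)}-I_0-\sum_{T\ni j,\ d(T)\le M}w_Tb_T^2\Big|=o_P(\tau).
\]
\end{lemma}

\pf{Lemma~\ref{le:red}}
The $\kappa_T$ are the Fourier coefficients of $h\{t(\bz)\}$, where
$t(\bz)=\sum_j\alpha_j^2z_j$. They depend only on the type and sum to $h(1)$.
Expanding the powers of $t$ gives $\kappa_T\ge h_{|T|}\prod_{j\in T}\alpha_j^2$. A
type of degree $m$ contains $\binom{p-|A|}m$ sets, so $\kappa_T\asymp p^{-d(T)}$ for
$d(T)\le M+2$. For distinct $u,v\notin T\cup A$ and uniform $\bz$,
\[
\kappa_T-\kappa_{T\cup\{u,v\}}=\E\{h(t)\chi_T(1-z_uz_v)\}
=\E\{h(t-\alpha_u^2z_u-\alpha_v^2z_v)\chi_T\}\ge0,
\]
a monotonicity also noted by \citet{yang2019}. Hence $\kappa_T\lesssim p^{-M-1}$
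whenever $d(T)>M$. The sets of degree $M+1$ show that
$\sum_{d(T)>M}\kappa_T\asymp1$. The first three claims follow.

Write $\bK+\lambda\bI=\mu R^{-1}+\Xi$. The matrix $\Xi$ has zero diagonal, and
\[
\E\|\Xi\|_F^2\le n^2\sum_{d(T)>M}\kappa_T^2\lesssim n^2p^{-M-1}.
\]
Let $\bar z$ be the average of the coordinates of $\bz$ outside $A$. By Markov's and
Hoeffding's inequalities, with probability tending to one we have
$\|\Xi\|\le np^{-M/2}$, $|\by|^2\le n\log p$, and $|\bar z|\le p^{-1/2}\log p$ for
all $\bz=\bX_i\odot\bX_{i'}$ with $i\ne i'$. We work on this event. Then
$\bK+\lambda\bI\succeq\mu\bI/2$, and with $\vartheta=(1+\lambda)/\mu\asymp1$,
\[
|\bbeta-\vartheta R\by|\lesssim np^{-M/2}|\by| .
\]
So replacing $\bbeta$ by $\vartheta R\by$ in a quadratic form with bounded entries
costs $O(\epsilon_p)$, where $\epsilon_p=n^3p^{-M/2}(\log p)^{M+1}$. Since
$\tau\ge1/(4np^2)$ and $M>8r+4$, we have $\epsilon_p=o(\tau)$.

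For $\gamma=2$, we have
$I_j^{(2)}=\sum_{T\ni j}\omega_{|T|}\kappa_T^2(\bchi_T^\top\bbeta)^2$. The terms with
$d(T)>M$ contribute $O(p^{-M-1}n|\bbeta|^2)=O(\epsilon_p)$. The claim follows with
$I_0=0$ and $w_T=\vartheta^2\omega_{|T|}\kappa_T^2$.

For $\gamma=1$, differentiate \eqref{eq:J}. The $L_1$ penalty, the diagonal of $\bK$
and the second argument of $F$ contribute equally to all $j\notin A$. Up to such
common terms,
\[
I_j^{(1)}=\frac1p\sum_{i\ne i'}\hat\beta_i\hat\beta_{i'}\,z_jh'\{t(\bz)\},
\qquad \bz=\bX_i\odot\bX_{i'} .
\]
Put $a=1/(|A|+1)$ and $t_A=a\sum_{l\in A}z_l$. Then $t=t_A+a\bar z$ and
$|t_A|\le1-a$. At a cost $O(\epsilon_p)$ we may replace $h'(t)$ by its Taylor
polynomial
\[
P(\bz)=\sum_{l<M}\frac{a^l}{l!}\,h^{(l+1)}(t_A)\,\bar z^{\,l}.
\]
We may then restore the terms $i=i'$, which do not depend on $j$.

As a function of $(z_l)_{l\in A}$, each $h^{(l+1)}(t_A)$ has positive Fourier
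coefficients that do not depend on $p$. The coefficient in $\bar z^{\,l}$ of a set of
$m$ variables outside $A$ is nonnegative and $O(p^{-m})$. It is zero for $l<m$ and
of exact order $p^{-m}$ for $l=m$. So the coefficient $\pi(B,m)$ of $P$ on the type
$(B,m)$ is of order $p^{-m}$ for $m<M$, and is zero for $m\ge M$. Writing $(B,m)$
for the type of $T$,
\[
z_jP(\bz)=\sum_T\pi(B,m+1)\chi_T(\bz)+\sum_{T\ni j}\{\pi(B,m-1)-\pi(B,m+1)\}\chi_T(\bz).
\]
The first sum does not depend on $j$. The claim follows with
$w_T=\vartheta^2\{\pi(B,m-1)-\pi(B,m+1)\}/p\asymp p^{-m}$ for $1\le m\le M$.
\eop

For the next two lemmas, put
\[
H=(L^{-1}+\Psi^\top\Psi)^{-1},\qquad \hat f=H\Psi^\top\by,\qquad
\cE=\bI-H\Psi^\top\Psi=HL^{-1}.
\]
Here $\hat f$ is the polynomial ridge fit, and $\cE f$ is the error that this fit
makes on a noiseless target $f$. The usual ridge identities give
$R\by=\by-\Psi\hat f$, $\hat f_T=\ell_Tb_T$ and $R\Psi=\Psi\cE$.

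\begin{lemma}\label{le:res}
Let $\cT$ be a block of $N$ sets of degree $m$. Put $\Theta=1+n\|H\|$ and
$\Gamma=1+\|\Psi_\cT\|^2/n$.
\begin{itemize}
\item[(i)] $\|\Theta\|_q\lesssim1$, $\|\Gamma\|_q\lesssim1+N\log p/n$ and
$\|\,|\hat f|\,\|_q\lesssim1$.
\item[(ii)] Simultaneously for all $f$ in the span of $\{\chi_T:T\in\cT\}$,
\[
|\cE f|\lesssim\rho_m\Theta\sqrt\Gamma\,|f|,\qquad
|R\Psi f|\lesssim\rho_m\sqrt{n\Theta\Gamma}\,|f| .
\]
\item[(iii)] For each deterministic $f$ in this span,
$\|\,|\cE f|\,\|_q\lesssim\rho_m|f|$.
\end{itemize}
The same bounds hold, with the same $L$, when one or two observations are deleted.
\end{lemma}

\pf{Lemma~\ref{le:res}}
We bound $\Theta$ by the small-ball method \citep{km2015}. The Bonami and
Paley--Zygmund inequalities give $c_0>0$ such that $\E\min\{|f(\bX)|,1\}\ge c_0$ for
all unit $f\in\cP$. Let $\mathcal F$ be the set of unit $f$ with
$f^\top L^{-1}f\le\eta n$. With independent random signs $\epsilon_i$, symmetrization
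and contraction \citep[Chapter~11]{boucheron2013} give
\begin{align*}
&\E\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\min\{|f(\bX_i)|,1\}-\E\min\{|f(\bX)|,1\}\Big|\\
&\qquad\le\frac{4\sqrt{\eta n}}n\,\E\Big|\sum_i\epsilon_iL^{1/2}\psi(\bX_i)\Big|
\le4\sqrt{\eta\tr L}.
\end{align*}
Choose the constant $\eta$ so that this is at most $c_0/4$. By the bounded
differences inequality, the supremum is at most $c_0/2$ with probability at least
$1-e^{-nc_0^2/8}$. In that case $|\Psi f|^2\ge nc_0^2/4$ on $\mathcal F$, so
$f^\top H^{-1}f\ge n\min(\eta,c_0^2/4)$ for every unit $f\in\cP$. In all cases
$H\preceq L$, so $\Theta\lesssim n$. Hence $\|\Theta\|_q\lesssim1$.

The bound on $\Gamma$ follows from the matrix Chernoff bound with $B=N$, since
$\log N\lesssim\log p$. Next, $H\Psi^\top\Psi H\preceq H$ gives
$\|\Psi H\|\le\sqrt{\Theta/n}$. So $|\hat f|\le\sqrt{\Theta/n}\,|\by|$, which
completes (i).

Let $\ell$ be the common value of $\ell_T$ on $\cT$. The two expressions for $\cE$
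and the bound $\|R\|\le1$ give
\[
|\cE f|\le\min\Big\{\frac{\Theta|f|}{n\ell},\ |f|+\sqrt{\frac\Theta n}\,|\Psi f|\Big\},
\qquad
|R\Psi f|\le\min\Big\{\sqrt{\frac\Theta n}\,\frac{|f|}\ell,\ |\Psi f|\Big\}.
\]
Since $\min\{1,1/(n\ell)\}\asymp\rho_m$ and $|\Psi f|^2\le n\Gamma|f|^2$, part (ii)
follows. For deterministic $f$, Bonami's inequality gives
$\|\,|\Psi f|^2\|_q\lesssim n|f|^2$, and (iii) follows.
\eop

The next lemma is the core of the argument. When $N\log p\le n$, it says that a sum
of $N$ squared null coefficients concentrates as well as a $\chi^2_N$ variable,
around a center that does not depend on which sets are summed. This holds even when
the sets overlap $S^*$.

\begin{lemma}\label{le:chi}
\begin{itemize}
\item[(i)] If $d(T)=m\le M$, then $\E b_T=\nu_Tg_T$ with $\nu_T\asymp n\rho_m$, and
$\|b_T-\E b_T\|_q\lesssim\sqrt n\rho_m$.
\item[(ii)] For each type $\iota$ of degree $m\le M$ there is a number $v_\iota$,
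with $|v_\iota|\lesssim n\rho_m^2$, such that every block $\cT$ of $N$ sets of type
$\iota$ on which $g_T=0$ satisfies
\[
\Big\|\sum_{T\in\cT}b_T^2-Nv_\iota\Big\|_q\lesssim n\rho_m^2\Lambda,
\qquad \Lambda=\sqrt N+N\sqrt{\frac{\log p}n}.
\]
\end{itemize}
\end{lemma}

\pf{Lemma~\ref{le:chi}}
Write $\rho=\rho_m$. A prime marks a quantity computed from the first $n-1$
observations. Put $\psi_n=\psi(\bX_n)$ and
\[
\zeta=1+\psi_n^\top H'\psi_n,\qquad e=Y_n-\hat f'(\bX_n).
\]
Then $1\le\zeta\le1+\tr L\lesssim1$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:loo}
H=H'-\frac{H'\psi_n\psi_n^\top H'}\zeta,\qquad
b_T=b_T'+\frac e\zeta\,(\cE'\chi_T)(\bX_n),\qquad (R\by)_n=\frac e\zeta .
\end{equation}
We apply Bonami's inequality in $\bX_n$, conditionally on the other observations,
without further mention. By Lemma~\ref{le:res}, $\|e\|_q\lesssim1$ and
$\|(\cE'\chi_T)(\bX_n)\|_q\lesssim\rho$.

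Multiplying every $\bX_i$ by a fixed sign vector $\bm u$ preserves the law of the
design. It leaves $R$ unchanged, and it multiplies the $(S,T)$ entries of $H$ and of
$\Psi^\top R\Psi$ by $\chi_S(\bm u)\chi_T(\bm u)$. Hence
\begin{equation}\label{eq:diag}
\E H,\ \E H'\text{ and }\E\Psi^\top R\Psi\text{ are diagonal.}
\end{equation}
Permuting the variables outside $A$ shows that their diagonal entries depend only on
the type.

(i) Since $g^*\in\cP$, \eqref{eq:diag} gives $\E b_T=\nu_Tg_T$ with
$\nu_T=\E\bchi_T^\top R\bchi_T$. From $R^{-1}\succeq\bI+\ell_T\bchi_T\bchi_T^\top$ we
get $\nu_T\le n/(1+n\ell_T)$. Conversely,
$\bchi_T^\top R\bchi_T\ge n^2/(\bchi_T^\top R^{-1}\bchi_T)$, and
\begin{equation}\label{eq:Rinv}
\E\bchi_T^\top R^{-1}\bchi_T=n+n^2\ell_T+n(\tr L-\ell_T)\lesssim n/\rho .
\end{equation}
Jensen's inequality gives $\nu_T\gtrsim n\rho$. The moment bound follows from
\eqref{eq:ES} and \eqref{eq:loo}. The same argument applies to $b_T'$.

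(ii) \emph{Fluctuations.} Let $Z=\sum_{T\in\cT}b_T^2$ and
$B'=\sum_{T\in\cT}b_T'\chi_T\in\cP$. Then $|B'|^2=Z'$, and
$\|Z'\|_q\lesssim Nn\rho^2$ by (i). By \eqref{eq:loo},
\[
Z-Z'=\frac{2e}\zeta\,(\cE'B')(\bX_n)+\frac{e^2}{\zeta^2}\sum_{T\in\cT}(\cE'\chi_T)(\bX_n)^2 .
\]
Lemma~\ref{le:res} and H\"older's inequality give
\begin{equation}\label{eq:inc}
\|Z-Z'\|_q\lesssim\rho^2\sqrt{Nn}\,\Big(1+\frac{N\log p}n\Big)^{1/2}+N\rho^2
\lesssim\sqrt n\,\rho^2\Lambda .
\end{equation}
By \eqref{eq:ES}, $\|Z-\E Z\|_q\lesssim n\rho^2\Lambda$. It remains to find $\E Z$ to
the same accuracy.

\emph{Two auxiliary estimates.} For fixed $\bx$ let
$f_{\bx}=\sum_{T\in\cT}\chi_T(\bx)\chi_T$, so that $|f_{\bx}|=\sqrt N$. Define
\[
C(\bx)=\psi(\bx)^\top H\psi(\bx),\qquad
D(\bx)=(\cE f_{\bx})(\bx)=\psi(\bx)^\top HL^{-1}f_{\bx}.
\]
With $\delta_{\bx}=\psi(\bx)^\top H'\psi_n$, \eqref{eq:loo} gives
\[
C(\bx)-C'(\bx)=-\delta_{\bx}^2/\zeta,\qquad
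D(\bx)-D'(\bx)=-\delta_{\bx}\,(\cE'f_{\bx})(\bX_n)/\zeta .
\]
Since $|H'\psi(\bx)|^2\le\|H'\|\tr L\lesssim\Theta'/n$, we have
$\|\delta_{\bx}\|_q\lesssim n^{-1/2}$. By \eqref{eq:ES} and Lemma~\ref{le:res}(iii),
$C(\bx)$ and $D(\bx)$ deviate from their means in $L^q$ by $O(n^{-1/2})$ and
$O(\rho\sqrt N)$, respectively. The same holds for $C'(\bx)$ and $D'(\bx)$.

By \eqref{eq:diag}, the means do not depend on $\bx$. Specifically,
$\E C'(\bx)=\tr\E H'$ and $\E D'(\bx)=N\bar d$, where $\bar d=\E H'_{TT}/\ell_T$
depends only on the type. Lemma~\ref{le:res}(iii) gives $|\bar d|\lesssim\rho$.
Evaluating at the independent point $\bX_n$, and writing $\bar\zeta=\E\zeta$, we
obtain
\begin{equation}\label{eq:aux}
\|\zeta-\bar\zeta\|_q\lesssim n^{-1/2},\qquad
\|D'(\bX_n)-N\bar d\|_q\lesssim\rho\sqrt N .
\end{equation}

\emph{The mean.} We have $Z=\sum_i(R\by)_i\sum_{T\in\cT}b_T\chi_T(\bX_i)$.
Exchangeability of the observations and \eqref{eq:loo} give the exact identity
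\[
\E Z=n\,\E\Big\{\frac e\zeta\,B'(\bX_n)\Big\}
+n\,\E\Big\{\frac{e^2}{\zeta^2}\,D'(\bX_n)\Big\}.
\]
Replace $\zeta$ by $\bar\zeta$ in the first term, and $D'(\bX_n)$ by $N\bar d$ in the
second. By \eqref{eq:aux} and $\|B'(\bX_n)\|_2\lesssim\rho\sqrt{Nn}$, each
replacement costs $O(n\rho\sqrt N)$. Let $\ell$ be the common value of $\ell_T$ on
$\cT$. Given the first $n-1$ observations, the mean of $eB'(\bX_n)$ is
$\sum_{T\in\cT}b_T'(g_T-\ell b_T')=-\ell Z'$. Therefore
\[
\Big(1+\frac{n\ell}{\bar\zeta}\Big)\E Z
=nN\bar d\;\E\frac{e^2}{\zeta^2}+\frac{n\ell}{\bar\zeta}\,\E(Z-Z')+O(n\rho\sqrt N).
\]
Divide by $1+n\ell/\bar\zeta\asymp1/\rho$ and use \eqref{eq:inc}. This gives
$\E Z=Nv_\iota+O(n\rho^2\Lambda)$, where
\[
v_\iota=\frac{n\bar d\;\E(e^2/\zeta^2)}{1+n\ell/\bar\zeta}
\]
depends on $\cT$ only through its type and satisfies $|v_\iota|\lesssim n\rho^2$.
\eop

\begin{lemma}\label{le:tail}
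For every $t>0$ there is $c(t)>0$ with the following property. Let $G$ be a
nonconstant convex polynomial of degree at most two in a standard Gaussian vector of
any dimension. Then $\Pr(G-\E G\ge t\sqrt{\Var G})\ge c(t)$.
\end{lemma}

\pf{Lemma~\ref{le:tail}}
After scaling and an orthogonal change of variables,
\[
G-\E G=\sum_i\{q_i(\varepsilon_i^2-1)+v_i\varepsilon_i\},\qquad
q_i,v_i\ge0,\qquad \sum_i(2q_i^2+v_i^2)=1 .
\]
Suppose every summand has variance at most $\eta^2$. The third absolute moments then
sum to $O(\eta)$. For a small enough $\eta=\eta(t)$, the Berry--Esseen theorem shows
that the probability in question is at least $\frac12\Pr\{N(0,1)\ge t\}$.

Otherwise some $i$ has $q_i+v_i\ge\eta/2$. Its summand is at least
$\eta\varepsilon_i/2\ge t+2$ whenever $\varepsilon_i\ge\max\{2,2(t+2)/\eta\}$.
Independently, the other summands total at least $-2$ with probability at least
$3/4$, by Chebyshev's inequality. Both lower bounds depend only on $t$.
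\eop

\end{document}
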